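\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\shiq}{\ensuremath{\mathcal{SHIQ}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tg}{\mathcal{T}_g}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\sub}{\sqsubseteq^{*}}
\newcommand{\up}{{\uparrow}}
\newcommand{\step}[1]{\medskip\noindent\textsc{#1:}}

\title{Lazy Unfolding beyond Stratification:\\ Odd Cycles and Role Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Lazy unfolding allows a description logic reasoner to ignore a definition
  $A \doteq D$ until $A$ or $\neg A$ turns up in a label. Horrocks and Tobies
  proved this correct for stratified terminologies, in which all recursion is
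  monotone. We extend the guarantee to non-monotone recursion, including
  cycles through an odd number of negations. For the logic \shiq, with any
  role hierarchy and any additional general axioms, we show that lazy
  unfolding is sound whenever the dependency graph of the definitions,
  labelled with signs and role paths, passes a polynomial time test. The test
  is exact for tree witnesses: a graph passes iff, for every terminology with
  that graph, every unfolded tree witness can be completed to a model. If no
  transitive role occurs in a role inclusion, then every graph that fails
  also belongs to a terminology for which lazy unfolding gives a wrong answer.
  For witnesses of arbitrary shape, the exact condition on the graph is the
  absence of odd cycles.
\end{abstract}

\section{MOTIVATION}

Description Logic (DL) knowledge bases often contain many definitions
$A \doteq D$. A tableau algorithm that treats them as general axioms has to
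decide, at every node and for every definition, whether $A$ holds.
\emph{Lazy unfolding} avoids these choices. It adds $D$ to a label that
contains $A$, adds $\neg D$ to a label that contains $\neg A$, and otherwise
leaves $A$ undecided. The result is only a partial description of a model, so
one needs to know that the missing values can be filled in.

Horrocks and Tobies~\cite{HT00} gave a framework for this question. Their main
theorem says that the values can be filled in if the definitions are
\emph{stratified}, i.e., if every recursion is monotone. They also observed
that some restriction is needed, as lazy unfolding fails for
$A \doteq \forall R.\forall R^-.\neg A$. Much has since been done to widen the
range of inclusion axioms that can be applied lazily, by role
absorption~\cite{TH04}, binary absorption~\cite{HW06}, better absorption
algorithms~\cite{ZH06,SGL14} and hypertableaux~\cite{MSH09}. To our knowledge,
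however, stratification has remained the most general condition under which
definitions are known to be unfoldable in both directions without further
axioms.

This excludes quite ordinary definitions. For example, a position in a game is
losing if no move leads to a losing position:
\[
  \mathsf{Losing} \doteq \forall \mathsf{move}.\neg\mathsf{Losing}.
\]
Neighbouring fields suggest a relaxation, namely to forbid only \emph{odd}
cycles, those with an odd number of negations. In the finite case this
guarantees kernels of digraphs~\cite{Ric53}, and fixed points of logic
programs~\cite{Kun89,Fag94} and of Boolean networks~\cite{Ara08}.
Papadimitriou and Yannakakis~\cite{PY97} showed that for Datalog no better
structural condition exists. But the above definition has an odd cycle, and it
will turn out that it can be unfolded lazily all the same. On the other hand,
this ceases to be true if $\mathsf{move}$ is declared transitive, because the
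definition then reproduces Yablo's paradox~\cite{Yab93} on an infinite chain.
The answer thus depends on the roles along a cycle as well as on its sign.

In this paper we work out this dependence for \shiq~\cite{HST99}. We label the
arcs of the dependency graph with signs and, as in Baader's analysis of
terminological cycles~\cite{Baa96}, with words of roles. An odd closed walk is
harmful if its word can lead from a point of a tree back to that point, either
as it stands or after one letter has been replaced by $TT^-T$, where $T$ is a
transitive sub-role of that letter. Our main result,
Theorem~\ref{thm:main}, says that lazy unfolding is sound when there is no such
walk, that this can be tested in polynomial time, and that no weaker condition
on the graph lets every unfolded tree witness be completed. For example, in
$\mathcal{ALCHQ}$ every terminology whose cycles all pass through a quantifier
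can be unfolded lazily, however it uses negation.

The main difficulty is to solve infinite systems of equations when inverse and
transitive roles are both present. The closest work here is that of
Dyrkolbotn et al.~\cite{DCW26}, who prove that a digraph with at most
countably many ends has a kernel if it has no odd cycle and no Yablo-like
pattern of mixed parity. Our systems live on branching trees and can have
uncountably many ends, so that theorem does not cover them. Several of our
tools have counterparts in their proof, as we indicate in
Section~\ref{sec:trees}.

\section{PRELIMINARIES}

We begin by recalling the framework of~\cite{HT00}. A DL is closed under the
Boolean operators, which have their usual meaning. The extension of a concept
depends only on the symbols that occur in it, and the logic may restrict the
interpretation of roles but not that of concept names. A \emph{frame} is a
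non-empty domain with a permitted interpretation of the roles. A \emph{TBox} is
a finite set of axioms $C \sqsubseteq D$, where $C \doteq D$ stands for two
such axioms. A \emph{terminology} is a finite set of axioms $A \doteq D_A$ whose
left-hand sides are distinct concept names, called the \emph{defined} names.

\begin{definition}[Witness]
  Let $\cW$ be a frame in which each point $x$ carries a set $\Lab(x)$ of
  concepts. An interpretation $\I$ on this frame \emph{stems} from $\cW$ if,
  for all names $A$, we have $x \in A^\I$ when $A \in \Lab(x)$, and
  $x \notin A^\I$ when $\neg A \in \Lab(x)$. We call $\cW$ a \emph{witness} if
  some interpretation stems from it, and every such interpretation makes all
  of $\Lab(x)$ true at $x$, for all $x$. It is a witness \emph{for} each concept
  in its labels. It is \emph{admissible} w.r.t.\ a TBox if a model of that TBox
  stems from it.
\end{definition}

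\begin{definition}[Lazy Unfolding]
  A witness is \emph{unfolded} w.r.t.\ a terminology $\cT$ if, for all defined
  $A$, each label containing $A$ contains $D_A$, and each label containing
  $\neg A$ contains $\neg D_A$. For a TBox $\Tg$, it is unfolded w.r.t.\
  $(\cT,\Tg)$ if, in addition, each label contains $C \rightarrow D$ for every
  $C \sqsubseteq D$ in $\Tg$. Lazy unfolding is \emph{correct} for $\cT$ if
  every witness unfolded w.r.t.\ $\cT$ is admissible w.r.t.\ $\cT$.
\end{definition}

In the terms of~\cite{HT00}, correctness says that the axioms
$A \sqsubseteq D_A$ and $\neg A \sqsubseteq \neg D_A$ form a correct absorption
of $\cT$. A \emph{layering} of $\cT$ is a partition $\cT_1,\dots,\cT_k$ such
that no name defined in one layer occurs in an earlier one. The terminology is
\emph{stratified} if it has a layering in which the right-hand sides of each
layer are monotone in the names defined in that layer. Theorem~5.2
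of~\cite{HT00} states that lazy unfolding is correct for stratified
terminologies.

We will use directed graphs whose arcs have a sign, $+$ or $-$. The sign of a
finite walk is the product of the signs of its arcs. The walk is \emph{even} if
this is $+$ and \emph{odd} otherwise. For a preorder $\leq$, we write $\leq^+$
for $\leq$ and $\leq^-$ for its converse.

\section{BALANCED TERMINOLOGIES}

Our positive results establish a little more than admissibility, which will
allow them to be combined with each other and with other absorptions.

\begin{definition}[Solvability]
  A terminology $\cT$ is \emph{solvable} on a witness $\cW$ if, for every
  $\I_0$ stemming from $\cW$, some model of $\cT$ stems from $\cW$ and differs
  from $\I_0$ only on the names defined in $\cT$.
\end{definition}

The next lemma adapts arguments from~\cite{HT00}. Its last part covers the
axioms produced by binary absorption~\cite{HW06}.

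\begin{lemma}\label{lem:basic}
  Let $\cW$ be a witness that is unfolded w.r.t.\ $(\cT,\Tg)$.
  \begin{enumerate}
  \item Let $\I$ stem from $\cW$. If each defined $A$ agrees with $D_A$ in $\I$
    at all points whose label contains neither $A$ nor $\neg A$, then
    $\I \models \cT$.
  \item If every layer in some layering of $\cT$ is solvable on $\cW$, then so
    is $\cT$.
  \item Let $\cT'$ consist of axioms
    $B_1 \sqcap \dots \sqcap B_n \sqsubseteq D$, where the $B_i$ are names not
    defined in $\cT$ and each label containing all $B_i$ contains $D$. If $\cT$
    is solvable on $\cW$, then $\cW$ is admissible w.r.t.\
    $\cT \cup \Tg \cup \cT'$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (1) At the remaining points the label contains $A$ and $D_A$, or $\neg A$ and
  $\neg D_A$, and $\I$ makes the label true. (2) Solve the layers in order. No
  step changes a name that occurs in an earlier layer. (3) Start from the
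  $\I_0$ in which a name holds exactly where it is in the label. The resulting
  model of $\cT$ makes all labels true, so it satisfies $\Tg$. It agrees with
  $\I_0$ on the $B_i$, so it also satisfies $\cT'$.
\end{proof}

A first generalisation of stratification is available in every DL. It comes
from reversing the order on some of the names, a device familiar from signed
logic programs~\cite{Kun89}.

\begin{definition}[Balanced Terminology]
  A terminology is \emph{balanced} if its defined names can be given signs
  $\sigma(A)$ such that $D_A$ is monotone in each defined $B$ with
  $\sigma(B) = \sigma(A)$, and antitone in each defined $B$ with
  $\sigma(B) \neq \sigma(A)$.
\end{definition}

\begin{theorem}\label{thm:balanced}
  In any DL, a terminology that has a layering into balanced layers is
  solvable on every unfolded witness. In particular, lazy unfolding is correct
  for it.
\end{theorem}

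\begin{proof}
  By Lemma~\ref{lem:basic}(2) it suffices to treat one layer. Consider the
  interpretations that stem from $\cW$ and agree with $\I_0$ on undefined names.
  They form a complete lattice when the extensions of each defined $A$ are
  compared by $\subseteq^{\sigma(A)}$. Map $\I$ to the interpretation that
  gives each defined $A$ the extension
  \[
    \bigl(D_A^\I \cup \{x \mid A \in \Lab(x)\}\bigr) \setminus
    \{x \mid \neg A \in \Lab(x)\}.
  \]
  This map is monotone, so it has a fixed point by Tarski's
  theorem~\cite{Tar55}. By Lemma~\ref{lem:basic}(1), the fixed point is a model.
\end{proof}

The theorem of Horrocks and Tobies is the case in which all signs are $+$. To
go further and admit odd cycles, we have to use the shape of the witnesses that
algorithms produce.

\section{APPLICATION TO \shiq}\label{sec:shiq}

A \emph{role} is a role name or its inverse, with $(R^-)^- = R$. We fix an
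\emph{RBox}, i.e., a finite set of role inclusions and transitivity
declarations, which all frames must satisfy. Let $\sub$ be the least preorder
on roles that contains the inclusions and is preserved by inversion. A role is
\emph{transitive} if it or its inverse is declared so. A role $S$ is
\emph{simple} if there is no transitive $T \sub S$. Concepts are built from
$\top$ and names using $\neg C$, $C \sqcap D$, $\exists R.C$ and, for simple
$S$, ${\geq}n\,S.C$. We treat $\bot$, $\sqcup$, $\rightarrow$, $\forall$ and
$\leq$ as the usual abbreviations.

One edge of a tableau can carry several roles, because of the hierarchy and
because number restrictions force edges to be merged. For a role or set of
roles $X$, let $\up X$ be its upward closure under $\sub$. A \emph{class} is a
connected component of the simple roles, where two roles are adjacent if they
are comparable. The \emph{full links} are the sets $\up K$, for classes $K$, and
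$\up R$, for non-simple $R$. A \emph{link} is an upward closed subset of a full
link. Inverting all members of a class, link or full link $X$ gives another one,
written $X^-$.

\begin{definition}[Tree Witness]
  Take an undirected tree, with a link $\lambda(x,y)$ for each ordered pair of
  neighbours, such that $\lambda(y,x) = \lambda(x,y)^-$. Write $x \to_S y$ if
  $S \in \lambda(x,y)$. The associated \emph{tree frame} interprets $S$ as the
  union of $\to_S$ and the transitive closures of the relations $\to_T$ for
  transitive $T \sub S$. A \emph{tree witness} is a witness on a tree frame.
\end{definition}

Tree frames satisfy the RBox. They may be infinite and infinitely branching.

The labels built by a tableau algorithm are true already under Kleene's
three-valued evaluation, which we write with lower and upper extensions as in
work on recursive SHACL~\cite{OOS26}. For a name $A$, let
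$\underline{A} = \{x \mid A \in \Lab(x)\}$ and
$\overline{A} = \{x \mid \neg A \notin \Lab(x)\}$. Let $\underline{\neg C}$ be
the complement of $\overline{C}$, and $\overline{\neg C}$ that of
$\underline{C}$. The other constructors act in the usual way, separately on
lower and on upper extensions. By induction,
$\underline{C} \subseteq C^\I \subseteq \overline{C}$ whenever $\I$ stems from
the labelled frame.

\begin{definition}[Tableau, Soundness]
  A \emph{tableau} is a labelled frame in which no label contains a name and
  its negation, and $C \in \Lab(x)$ implies $x \in \underline{C}$. Lazy
  unfolding is \emph{sound} for $\cT$ if, for every TBox $\Tg$, each concept
  that has a tableau unfolded w.r.t.\ $(\cT,\Tg)$ is satisfiable w.r.t.\
  $\cT \cup \Tg$.
\end{definition}

Every tableau is a witness. The tableaux of~\cite{HST99} are of this kind once
their role relations are closed under the RBox; passing to negation normal form
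does not affect lower extensions. The converse of soundness always holds, since
a model can be labelled with all the concepts true at each point. Soundness is
therefore what an algorithm needs in order to give correct answers. The usual
unravelling shows that it is enough to study trees.

\begin{lemma}\label{lem:unravel}
  If a concept has a tableau unfolded w.r.t.\ $(\cT,\Tg)$, then it has such a
  tableau on a tree frame.
\end{lemma}

\begin{proof}
  For a class $K$, let $K(d,e)$ be the set of roles in $K$ that relate $d$ to
  $e$. A \emph{step} from $d$ to $e$ is either a pair $(K,e)$ with
  $K(d,e) \neq \emptyset$, which has link $\up K(d,e)$, or a pair $(R,e)$ with
  $R$ a non-simple role relating $d$ to $e$, which has link $\up R$. Start at a
  point labelled with the concept, and form the tree of all finite sequences of
  consecutive steps in which a step $(K,e)$ from $d$ is never directly followed
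  by $(K^-,d)$. Let $h(x)$ be the point at which the sequence $x$ ends, and give
  $x$ the label of $h(x)$.

  The map $h$ preserves all roles. For non-simple $R$, the steps $(R,e)$ show
  that $h$ maps the $R$-successors of $x$ onto those of $h(x)$. A simple role
  $S \in K$ can relate $x$ only to a child entered by a $K$-step, or to the
  parent if $x$ was entered by a $K^-$-step. For each $e$ with
  $K(h(x),e) \neq \emptyset$, exactly one of these neighbours is mapped to $e$,
  and its link is $\up K(h(x),e)$. So $h$ is a bijection between the
  $S$-successors of $x$ and those of $h(x)$. By induction on concepts, the new
  lower and upper extensions are the preimages of the old ones. The tree is thus
  a tableau, and it is unfolded because its labels are copies.
\end{proof}

\begin{definition}[Dependency Graph]
  The vertices of the \emph{dependency graph} of $\cT$ are the defined names.
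  Each occurrence of a defined name $B$ in $D_A$ gives an arc
  $(A,\epsilon,w,B)$ from $A$ to $B$. Its sign $\epsilon$ is $-$ iff the
  occurrence lies under an odd number of negations. Its \emph{word} $w$ lists,
  outermost first, the roles of the restrictions above the occurrence. The
  word of a walk is the concatenation of the words of its arcs.
\end{definition}

A word $R_1 \cdots R_n$ \emph{leads} from $x$ to $y$ in a frame if $(x,y)$ is
in the composition of the relations $R_1,\dots,R_n$. The empty word leads from
each point to itself.

\begin{definition}[Safe Graph]
  A word is a \emph{loop} if it leads from some point of some tree frame to
  itself. It is \emph{critical} if it is a loop, or if it has the form $uSv$,
  where $S$ is a role and $u\,TT^-T\,v$ is a loop for some transitive
  $T \sub S$. A dependency graph is \emph{safe} if no odd closed walk has a
  critical word.
\end{definition}

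Note that cyclic rotation preserves both loops and critical words.

\begin{theorem}\label{thm:main}
  For a \shiq\ RBox and a dependency graph $G$, consider the following
  statements.
  \begin{enumerate}
  \item $G$ is safe.
  \item For every terminology with graph $G$, every unfolded tree witness is
    admissible.
  \item For every terminology with graph $G$, lazy unfolding is sound.
  \end{enumerate}
  Then (1) and (2) are equivalent and imply (3). If no transitive role occurs
  in a role inclusion, all three are equivalent. For arbitrary RBoxes, (1) can
  be decided in time polynomial in the size of $G$ and the RBox.
\end{theorem}

The implications from (1) are proved in Section~\ref{sec:trees}, and their
converses in Section~\ref{sec:optimal}. The test is an instance of context-free
reachability~\cite{Rep98}.

\begin{lemma}\label{lem:test}
  Safety can be decided in polynomial time.
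\end{lemma}

\begin{proof}
  An \emph{expansion} of a role $S$ is a single full link containing $S$, or a
  non-empty sequence of full links that all contain the same transitive
  $T \sub S$. Words are expanded letter by letter. A word is a loop iff it has
  an expansion that \emph{cancels}, i.e., that can be emptied by repeatedly
  deleting factors $\theta\theta^-$. Indeed, the links of a tree frame can be
  enlarged to full links, and every non-empty closed walk in a tree somewhere
  crosses an edge and returns at once. Conversely, undoing the deletions one at
  a time, and adding a new leaf for each, builds a tree with the required
  closed walk.

  Only polynomially many full links contain a role of $G$ or a transitive role.
  Replace each letter $S$ on each arc of $G$ by a finite automaton for its
  expansions and, in parallel, by automata for the expansions of $TT^-T$ for
  all transitive $T \sub S$. Add one bit to the states to record the sign
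  accumulated so far, and one to ensure that at most one replacement by
  $TT^-T$ is used. Now compute the least reflexive and transitive relation on
  states that contains the empty transitions, and that contains $(p,q)$ whenever
  it contains some $(p',q')$ with $p \xrightarrow{\theta} p'$ and
  $q' \xrightarrow{\theta^-} q$. This takes polynomial time and yields the
  pairs joined by a path whose label cancels. The graph is unsafe iff some
  name $A$, with sign $+$ and no replacement used, is related to $A$ with
  sign $-$.
\end{proof}

In smaller logics the condition is very simple. Without inverse and transitive
roles, only the empty word is critical, so only odd cycles that pass through no
restriction are excluded. With an empty RBox, the critical words are those
that can be emptied by deleting factors $RR^-$. If there are no role inclusions
and $T$ is the only role declared transitive, then each of
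\[
  A \doteq \forall R.\neg A, \qquad
  A \doteq (\exists R.\neg A) \sqcap (\forall R^-.\neg A), \qquad
  A \doteq \exists T.\exists R.\neg A
\]
has a safe graph. In the first and third, $R$ is followed in one direction
only. In the second, a word that is a loop has even length and so belongs to an
even walk. None of them is stratified or balanced. In contrast,
$A \doteq \forall R.\forall R^-.\neg A$ is unsafe because $RR^-$ is a loop, and
$A \doteq \forall T.\neg A$ is unsafe because $TT^-T$ is a loop.

\section{SOLVING EQUATIONS ON TREES}\label{sec:trees}

On a fixed tree, a terminology becomes a system of equations for truth values.
Each equation can be made to refer only to neighbouring nodes, at a price. For
transitive $T$, the local equations allow $\exists T.C$ to be true along an
infinite branch on which no instance of $C$ is ever found. We exclude this by
requiring certain variables to take least values. Since this requirement is not
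preserved under limits, a plain compactness argument is not available.

\begin{definition}[Network]
  A \emph{network} on a rooted tree has finitely many \emph{variables} at each
  node, and signed arcs between variables at equal or adjacent nodes. Each
  variable $v$ has a finite lattice $L_v$ of values, and a function $f_v$ from
  assignments to $L_v$ that \emph{respects the arcs}: if
  $s(w) \leq^\epsilon t(w)$ for every arc $v \to w$, where $\epsilon$ is the
  sign of that arc, then $f_v(s) \leq f_v(t)$.

  Each variable is \emph{ordinary} or \emph{special}. Special variables have one
  of finitely many \emph{colours}, and a node has at most one of each colour.
  Every arc between special variables is positive, preserves the colour, and
  leads from a node to a child. No arc leads from a node to a special variable
  at its parent. A \emph{cluster} is a connected component of the graph induced
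  on the special variables.

  A \emph{solution} is an assignment $s$ such that $s(v) = f_v(s)$ for all $v$,
  and such that, with the ordinary variables held at $s$, the special variables
  take the least fixed point of their equations. The network is \emph{even} if
  every closed walk, and every walk with both ends in the same cluster, is even.
\end{definition}

Note that $f_v$ depends only on the targets of the arcs from $v$, and that the
equations of the special variables are monotone in the special variables.

\begin{theorem}\label{thm:network}
  Every even network has a solution.
\end{theorem}

We first treat \emph{downward} networks, in which no arc leads from a node to
its parent. There we cut the tree into pieces in each of which one colour can be
eliminated, cycling through the colours as in the usual treatment of generalised
B\"uchi conditions. We then remove upward arcs by letting values be functions of
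the values at the parent, as in the simulation of two-way by one-way
automata~\cite{She59}. For kernels, splitting off a bipartite part, gluing along
finite interfaces, and solutions that depend monotonically on an interface are
all used in~\cite{DCW26}.

We recall that a monotone map $\Phi$ on a complete lattice has a least fixed
point, which lies below every $t$ with $\Phi(t) \leq t$~\cite{Tar55}. It is
reached by transfinite iteration from the bottom element, and it grows with
$\Phi$.

For a network $N$, a set $W$ of variables and an assignment $s$, let $N[W,s]$ be
the network on $W$ obtained by holding all other variables at $s$. It is even,
or downward, if $N$ is. We say that $s$ \emph{solves} $W$ if its restriction to
$W$ is a solution of $N[W,s]$.

\begin{lemma}\label{lem:patch}
  Let the variables be partitioned so that no infinite path of special
  variables changes part infinitely often. If $s$ solves every part, then $s$
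  is a solution.
\end{lemma}

\begin{proof}
  All equations hold in $s$. Let $t$ agree with $s$ on the ordinary variables
  and be the least fixed point on the special ones, so that $t \leq s$. Suppose
  $t(v) \neq s(v)$. Let $W$ be the set of variables reached from $v$ by paths of
  special variables inside the part of $v$, including $v$ itself.

  Assume that $t$ and $s$ agree on all special targets of arcs leaving $W$. Let
  $t'$ be $t$ on $W$ and $s$ elsewhere. For $w \in W$ we have
  $f_w(t') = f_w(t) = t'(w)$. For the other special $w$ of the part we have
  $f_w(t') \leq f_w(s) = t'(w)$. As $s$ solves the part, it follows that
  $s(v) \leq t'(v) = t(v)$, a contradiction.

  Hence a path of special variables leads from $v$ to a variable in another
  part at which $t$ and $s$ differ. Repeating the argument gives a path that
  changes part infinitely often. So $t = s$.
\end{proof}

\begin{lemma}\label{lem:split}
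  Let $H$ be a set of variables such that every walk from $H$ to $H$ is even.
  If $N[W,s]$ has a solution for all $s$ and all $W$ disjoint from $H$, then
  $N$ has a solution.
\end{lemma}

\begin{proof}
  Let $X \supseteq H$ be the set of variables on walks from $H$ to $H$. Let $Z$
  be the set of variables that cannot reach $H$, and let $Y$ be the rest. Arcs
  from $Z$ stay in $Z$, and arcs from $X$ stay in $X \cup Z$. By
  Lemma~\ref{lem:patch} it suffices to solve $Z$, $X$ and $Y$ in this order.
  The hypothesis applies to $Z$ and $Y$, so it remains to solve $N[X,s]$.

  All walks from $H$ to a given $v \in X$ have the same sign $\sigma(v)$,
  because they can be continued to $H$ by a common walk. An arc $v \to w$ within
  $X$ therefore has sign $\sigma(v)\sigma(w)$. Write $t \sqsubseteq t'$ if
  $t(v) \leq^{\sigma(v)} t'(v)$ for all $v$. The equations of $N[X,s]$ are
  monotone for $\sqsubseteq$.

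  For an assignment $a$ to the ordinary variables of $X$, let $\ell(a)$ be the
  least fixed point, in the original orders, of the equations of its special
  variables. It can be computed separately on each cluster of $N[X,s]$. On a
  cluster, $\sigma$ has a constant value $\delta$. If $a \sqsubseteq a'$, the two
  operators on that cluster are related pointwise by $\leq^\delta$, and hence so
  are their least fixed points. Thus $\ell(a) \sqsubseteq \ell(a')$. It follows
  that $a \mapsto (f_v(a,\ell(a)))_{v \text{ ordinary}}$ is monotone for
  $\sqsubseteq$. If $a$ is a fixed point, then $(a,\ell(a))$ is a solution of
  $N[X,s]$.
\end{proof}

\begin{lemma}\label{lem:pieces}
  Let $N$ be downward, and let its tree be partitioned into connected
  \emph{pieces}, each identified with its set of variables. If $N[P,s]$ has a
  solution for every piece $P$ and every $s$, then some assignment solves all
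  pieces at once.
\end{lemma}

\begin{proof}
  Each piece has a topmost node, its root. Call $P'$ a child of $P$ if the
  parent of the root of $P'$ lies in $P$. The equations of $P$ refer only to $P$
  and to the roots of its children.

  Consider families $M = (M_P)$, where $M_P$ is a set of assignments to the
  variables at the root of $P$. Let $\Gamma(M)_P$ consist of the restrictions to
  that root of all assignments that solve $P$ and whose restriction to the root
  of each child $P'$ lies in $M_{P'}$. The map $\Gamma$ is monotone. By
  hypothesis, if all $M_P$ are non-empty then so are all $\Gamma(M)_P$.

  Iterate $\Gamma$ transfinitely from the largest family, taking intersections
  at limits. The sets decrease, and as they are finite they stay non-empty at
  limits too. We obtain $M = \Gamma(M)$ with all $M_P$ non-empty. Choose a member
  of $M_P$ for the top piece, together with an assignment showing that it lies in
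  $\Gamma(M)_P$. This fixes the values on $P$ and prescribes a member of
  $M_{P'}$ for each child $P'$. Continuing downwards in the same way defines
  the required assignment.
\end{proof}

\begin{lemma}\label{lem:down}
  Every even downward network has a solution.
\end{lemma}

\begin{proof}
  First, an even network with finitely many variables has a solution. This
  follows by induction on their number, applying Lemma~\ref{lem:split} with a
  single variable as $H$.

  We now use induction on the number $k$ of colours. For $k = 0$, apply
  Lemma~\ref{lem:pieces} with single nodes as pieces. For $k > 0$, number the
  colours modulo $k$, and call a tree edge an \emph{$i$-edge} if it carries an
  arc between special variables of colour $i$. We define pieces, each with a
  colour, from the top down. The root of the tree starts a piece of colour $0$.
  A piece of colour $i$ consists of all nodes reached from its root by
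  descending along $i$-edges. Each child of one of these nodes that is not in the
  piece starts a new piece of colour $i+1$.

  Let $P$ have colour $i$, and let $H$ be its set of variables of colour $i$.
  Then $H$ is empty or lies in one cluster, so every walk from $H$ to $H$ is
  even. Subsets of $P$ disjoint from $H$ use fewer than $k$ colours. By the
  induction hypothesis and Lemma~\ref{lem:split}, each $N[P,s]$ has a solution.
  Lemma~\ref{lem:pieces} gives an assignment that solves all pieces.

  A path of special variables has a single colour $j$. The pieces it visits have
  consecutive colours, and it cannot leave a piece of colour $j$. So it visits
  at most $k$ pieces, and Lemma~\ref{lem:patch} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
  We turn the given network $N$ into a downward network $N^*$ with the same
  variables and colours. Let $U_x$ be the finite set of assignments to the
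  ordinary variables at the parent of $x$. For the root, it contains only the
  empty assignment. An \emph{exit} of a variable $v$ at $x$ is a walk from $v$
  that stays in the subtree of $x$ until its last arc, which leads to the parent
  of $x$. Exits end in ordinary variables. For $a,b \in U_x$, put
  $a \preceq_v b$ if $a(q) \leq^\delta b(q)$ whenever $v$ has an exit of sign
  $\delta$ ending in $q$. Let $L_v^*$ be the finite lattice of monotone maps
  from $(U_x,\preceq_v)$ to $L_v$. Its order, joins and bottom element are
  pointwise.

  Given an assignment $s^*$ with values in these lattices, a node $x$ and
  $a \in U_x$, define an assignment $s^*[a]$ around $x$ as follows. On the
  ordinary variables at the parent it is $a$. For $w$ at $x$ it has the value
  $s^*(w)(a)$; let $\hat a$ denote these values on the ordinary variables at
  $x$. For $w$ at a child of $x$ it has the value $s^*(w)(\hat a)$. For $v$ at
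  $x$, set
  \[
    f_v^*(s^*)(a) = f_v(s^*[a]).
  \]
  The network $N^*$ keeps all arcs of $N$ that do not lead upwards. In
  addition, for each arc $v \to w$ of sign $\epsilon$ into a child, and each exit
  of $w$ of sign $\delta$ ending in $q$, it has an arc $v \to q$ of sign
  $\epsilon\delta$.

  \step{Claim 1} $f_v^*(s^*) \in L_v^*$.

  Let $a \preceq_v b$. Suppose a walk of sign $\eta$ inside the subtree of $x$
  leads from $v$ to a variable $q$ at $x$. Prefixing it to the exits of $q$ shows
  that $a \preceq_q^\eta b$, and hence
  \begin{equation}\label{eq:exit}
    s^*(q)(a) \leq^\eta s^*(q)(b).
  \end{equation}
  As $f_v$ respects the arcs, it suffices to show
  $s^*[a](w) \leq^\epsilon s^*[b](w)$ for each arc $v \to w$ of $N$ with sign
  $\epsilon$. If $w$ is at the parent, the arc is itself an exit. If $w$ is at
  $x$, use (\ref{eq:exit}). If $w$ is at a child, apply (\ref{eq:exit}) to the
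  arc followed by each exit of $w$. This gives
  $\hat a \preceq_w^\epsilon \hat b$, and $s^*(w)$ is monotone.

  \step{Claim 2} $f_v^*$ respects the arcs of $N^*$.

  Let $s^*$ and $t^*$ be related as the arcs from $v$ in $N^*$ require. Fix $a$,
  and write $\hat a_s$ and $\hat a_t$ for the two versions of $\hat a$. For an
  arc $v \to w$ of $N$ with sign $\epsilon$ we need
  $s^*[a](w) \leq^\epsilon t^*[a](w)$. This is immediate if $w$ is at the parent
  or at $x$. If $w$ is at a child, the new arcs give
  $\hat a_s \preceq_w^\epsilon \hat a_t$, so that
  \[
    s^*(w)(\hat a_s) \leq^\epsilon s^*(w)(\hat a_t)
    \leq^\epsilon t^*(w)(\hat a_t).
  \]

  Each new arc stays within one node, ends in an ordinary variable, and stands
  for a walk of $N$ with the same ends and sign. So $N^*$ is a downward network
  with the same clusters as $N$, and it is even. By Lemma~\ref{lem:down} it has
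  a solution $s^*$.

  Define $a_x \in U_x$ from the top down, setting $a_y = \hat a_x$ for each child
  $y$ of $x$. These assignments depend only on the ordinary part of $s^*$. For
  any $t^*$ with the same ordinary part, let
  $\mathrm{ev}(t^*)(v) = t^*(v)(a_x)$, where $v$ is at $x$. Then
  $f_v^*(t^*)(a_x) = f_v(\mathrm{ev}(t^*))$. In particular,
  $\mathrm{ev}(s^*)$ satisfies all equations of $N$. On the special variables,
  $\mathrm{ev}$ also preserves joins and the bottom element. It therefore maps
  the iteration that computes the least fixed point in $N^*$, stage by stage,
  to the corresponding iteration in $N$. Hence $\mathrm{ev}(s^*)$ is a solution
  of $N$.
\end{proof}

We can now return to terminologies.

\begin{theorem}\label{thm:safe}
  A \shiq\ terminology with a safe dependency graph is solvable on every
  unfolded tree witness.
\end{theorem}

\begin{proof}
  Let $G$ be the graph, let $\I_0$ stem from the witness $\cW$, and choose a
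  root for the tree. We build a network with values $0 < 1$. At each node $x$ it
  has a variable $[A,x]$ for each defined name $A$, and a variable $[\pi,x]$ for
  each position $\pi$ in the syntax trees of the right-hand sides.

  The variable $[A,x]$ is the constant $1$ if $A \in \Lab(x)$, and the constant
  $0$ if $\neg A \in \Lab(x)$. Otherwise it copies the variable at $x$ for the
  top position of $D_A$. A position holding a defined name $B$ copies $[B,x]$.
  One holding $\top$ or an undefined name has the constant value given by
  $\I_0$. Positions holding $\neg$ or $\sqcap$ apply that operation to their
  arguments at $x$.

  If $\pi$ holds a restriction, let $c(y)$ denote the variable at $y$ for its
  argument. For ${\geq}n\,S$, the value of $[\pi,x]$ is $1$ iff $c(y) = 1$ for
  at least $n$ nodes $y$ with $x \to_S y$. For $\exists S$ we add, for each
  transitive $T \sub S$, a special variable $d_T(x)$ of colour $(\pi,T)$ and a
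  variable $e_T(x)$, both belonging to this position. The equations are
  \begin{align*}
    d_T(x) &= c(x) \vee
      \bigvee \{ d_T(y) \mid x \to_T y,\ y \text{ a child of } x \},\\
    e_T(x) &= d_T(x) \vee
      \bigvee \{ e_T(y) \mid x \to_T y,\ y \text{ the parent of } x \},\\
    [\pi,x] &= \bigvee \{ c(y) \mid x \to_S y \} \vee
      \bigvee \{ e_T(y) \mid x \to_T y,\ T \sub S \text{ transitive} \}.
  \end{align*}
  All variables other than the $d_T(x)$ are ordinary. Arcs lead from each variable
  to those in its equation, and are negative exactly at negations. This is a
  network.

  \step{Claim 1} The network is even.

  A walk from $[A,x]$ to the next variable of the form $[B,y]$ descends through
  $D_A$ to an occurrence of $B$. It has the sign of the corresponding arc of
  $G$, and the word of that arc leads from $x$ to $y$. An odd closed walk visits
  a position, and hence some $[A,x]$, since it cannot otherwise return to that
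  position. It would thus give an odd closed walk in $G$ whose word is a loop.

  Now suppose an odd walk leads from $d_T(x)$ to $d_T(y)$, both in one cluster of
  colour $(\pi,T)$, where $\pi$ holds $\exists S$. Let $r$ be the topmost node of
  the cluster. The walk contains a negative arc, so it does not stay among the
  variables $d_T$ and $e_T$ of $\pi$. It first leaves them by an arc to some
  $c(z)$, with $z$ a node of the cluster. It last enters them from some
  $[\pi,y_0]$, and $T$ relates $y_0$ to $y$. The segment from $c(z)$ to
  $[\pi,y_0]$ is odd. Together with the descent from $\pi$ to its argument, it
  traces an odd closed walk of $G$ with a word $uSv$, where $vu$ leads from $z$
  to $y_0$.

  Attach a new leaf $r'$ to the tree, with $\lambda(r',r) = \up T$. In the
  enlarged frame, $T$ relates $r'$ to both $y$ and $z$. So $vu\,TT^-T$ leads from
  $z$, through $y_0$, $y$ and $r'$, back to $z$. Thus $uSv$ is critical, contrary
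  to safety.

  \step{Claim 2} A solution of the network yields the required model.

  Let $\I$ make each defined $A$ true where $[A,x] = 1$, and agree with $\I_0$
  otherwise. Then $\I$ stems from $\cW$. As the special variables take least
  values, $d_T(x) = 1$ iff a node $z$ with $c(z) = 1$ is reached from $x$ by zero
  or more downward $\to_T$ steps. By induction on depth, $e_T(x) = 1$ iff such a
  node is reached by zero or more upward $\to_T$ steps followed by zero or more
  downward ones. A walk in a tree crosses every edge of the simple path between
  its ends in the direction of that path. Hence this covers all nodes reachable
  from $x$ by $\to_T$ steps. It follows by induction on concepts that
  $[\pi,x] = 1$ iff the concept at $\pi$ holds at $x$ in $\I$. By
  Lemma~\ref{lem:basic}(1), $\I$ is a model of the terminology.

  The two claims and Theorem~\ref{thm:network} prove the theorem.
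\end{proof}

This shows that (1) implies (2) in Theorem~\ref{thm:main}. That (2) implies (3)
follows from Lemma~\ref{lem:unravel}, because $\Tg$ holds in every
interpretation stemming from a witness unfolded w.r.t.\ $(\cT,\Tg)$.

Lemma~\ref{lem:basic} gives somewhat more. Lazy unfolding is sound in \shiq\
for any terminology with a layering in which each layer is balanced or has a
safe graph, and this includes all stratified terminologies. It also remains
sound when inclusions with conjunctions of undefined names on the left are
applied lazily alongside the definitions.

\section{OPTIMALITY OF THE CONDITIONS}\label{sec:optimal}

We now show that the conditions cannot be weakened if only the dependency graph
is inspected. This is optimality in the structural sense of~\cite{PY97}. All
counterexamples come from a single construction.

Let $g_1 \cdots g_m$ be an odd closed walk in $G$, with
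$g_i = (A_{i-1},\epsilon_i,w_i,A_i)$ and $A_m = A_0$. Fix a factorisation
$w_1 = u w_1'$, and put $w_i' = w_i$ for $i > 1$. Let
$\sigma_i = \epsilon_1 \cdots \epsilon_i$, so that $\sigma_m$ is $-$. Let
$P_1,\dots,P_m,Q$ be names outside $G$, not necessarily distinct, and put
$P_0 = P_m$. We write $+C$ for $C$ and $-C$ for $\neg C$, and use $\forall w$ and
$\exists w$ for nested restrictions. Define
\begin{align*}
  E &= \forall w_1'.(P_1 \rightarrow \sigma_1 A_1),\\
  E_1 &= \exists u.(Q \sqcap E),\\
  E_i &= \sigma_{i-1}\, \forall w_i.(P_i \rightarrow \sigma_i A_i)
    \qquad (1 < i \leq m).
\end{align*}
Let $\cT^\circ$ define each vertex $A$ of $G$ by
\[
  A \doteq \bigsqcup_{i\,:\,A_{i-1} = A} (P_{i-1} \sqcap E_i) \ \sqcup
  \bigsqcup_{(A,\epsilon,w,B) \in G} (\bot \sqcap \exists w.\epsilon B).
\]
The concept $E_i$ contributes the arc $g_i$, so $\cT^\circ$ has graph $G$.

Call an interpretation \emph{separated} if $P_i$ and $P_j$ are disjoint whenever
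$1 \leq i < j \leq m$ and $A_i = A_j$. For a point $a$ in $Q$, let $\rho(a)$ be
the set of points $b$ in $Q$ for which there are $a_0 = a$ and points $a_i$ in
$P_i$ ($1 \leq i \leq m$) such that $w_i'$ leads from $a_{i-1}$ to $a_i$ and $u$
leads from $a_m$ to $b$.

\begin{lemma}\label{lem:paradox}
  Let $\I$ be separated with $Q^\I \neq \emptyset$. If for every $a \in Q^\I$
  there is $b \in \rho(a)$ with $\rho(b) \subseteq \rho(a)$, then $\I$ is not a
  model of $\cT^\circ$.
\end{lemma}

\begin{proof}
  Suppose it is. By separation, $A_{i-1}$ agrees with $E_i$ on $P_{i-1}$. So for
  $i > 1$ the concept $\sigma_{i-1}A_{i-1}$ agrees on $P_{i-1}$ with
  $\forall w_i.(P_i \rightarrow \sigma_i A_i)$, while $\sigma_m A_m = \neg A_0$
  agrees on $P_m$ with $\forall u.(Q \rightarrow \neg E)$. Substituting into $E$,
  we obtain for all $a \in Q^\I$
  \begin{equation}\label{eq:kernel}
    a \in E^\I \iff \rho(a) \cap E^\I = \emptyset .
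  \end{equation}
  If $a \in Q^\I \cap E^\I$ and $b$ is as in the statement, then $b \in \rho(a)$
  gives $b \notin E^\I$, while $\rho(b) \subseteq \rho(a)$ gives $b \in E^\I$. So
  $Q^\I \cap E^\I$ is empty. But then (\ref{eq:kernel}) puts every point of
  $Q^\I$ into $E^\I$.
\end{proof}

A frame with an interpretation of the undefined names, which we call a
\emph{marked frame}, gives a tableau: label each point with all concepts that
are true there and contain no defined name. This tableau is trivially unfolded
w.r.t.\ $\cT^\circ$. If the marked frame satisfies the hypotheses of
Lemma~\ref{lem:paradox}, the tableau is not admissible. As a first consequence,
the restriction to tree witnesses is needed for any odd cycle to be allowed.

\begin{theorem}\label{thm:all}
  In \shiq, lazy unfolding is correct, on witnesses of arbitrary shape, for all
  terminologies with graph $G$ iff $G$ has no odd closed walk.
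\end{theorem}

\begin{proof}
  If there is no odd closed walk, use the strongly connected components as
  layers. Within a component, all walks from a fixed vertex to $A$ have the same
  sign $\sigma(A)$. These signs make the layer balanced, so
  Theorem~\ref{thm:balanced} applies. Otherwise take a shortest odd closed walk,
  so that $A_1,\dots,A_m$ are distinct, and let $u$ be empty. Use a single point
  that is related to itself by all roles and belongs to $Q$ and all $P_i$.
  Lemma~\ref{lem:paradox} applies with $b = a$.
\end{proof}

\begin{lemma}\label{lem:necessary}
  If $G$ is unsafe, then some terminology with graph $G$ has an unfolded tree
  witness that is not admissible.
\end{lemma}

\begin{proof}
  In both cases below we find a finite tree frame $F$ with points
  $x_0,\dots,x_m = x_0$ and $y$. We take a new name $Q_x$ for each point $x$ of
  $F$, and put $P_i = Q_{x_i}$ and $Q = Q_y$.

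  \step{Case 1} The word of some odd closed walk is a loop.

  Take a shortest such walk, and $F$ such that $w_i$ leads from $x_{i-1}$ to
  $x_i$. The pairs $(A_i,x_i)$ with $1 \leq i \leq m$ are distinct. Otherwise the
  walk would split into two shorter closed walks whose words are loops, and one
  of these would be odd. Let $u$ be empty and $y = x_0$, and interpret $Q_x$ as
  $\{x\}$. This marked frame is separated and has $\rho(y) = \{y\}$, so
  Lemma~\ref{lem:paradox} applies.

  \step{Case 2} Case 1 does not hold.

  Take a shortest odd closed walk with a critical word. Rotate it so that the
  letter to be replaced lies in the first arc, and write $w_1 = uSv$. There are a
  transitive $T \sub S$ and a frame $F$ with further points $y'$, $r$ and $z$
  such that
  \begin{itemize}
  \item $u$ leads from $x_0$ to $y$,
  \item $T$ contains $(y,y')$, $(r,y')$ and $(r,z)$, and
  \item $v$ leads from $z$ to $x_1$, and $w_i$ leads from $x_{i-1}$ to $x_i$ for
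    $i > 1$.
  \end{itemize}
  Again the pairs $(A_i,x_i)$ with $1 \leq i \leq m$ are distinct. A repetition
  would enclose a closed walk whose word is a loop. That walk would be even, and
  could be cut out.

  Take copies $F^n$ of $F$ for $n \in \mathbb{Z}$, and join $y'$ in $F^n$ to $r$
  in $F^{n+1}$ by an edge with link $\up T$. Interpret $Q_x$ as the set of
  copies $x^n$ of $x$. This is a separated marked tree frame. For $n < n'$, the
  role $T$, and hence $S$, relates $y^n$ to $z^{n'}$, so $y^{n'} \in \rho(y^n)$.

  Suppose also that $y^{n-j} \in \rho(y^n)$ for some $j \geq 0$. By symmetry this
  holds for all $n$. If $j = 0$, then $\rho$ has a closed walk of length one. If
  $j > 0$, it has one of length five: go back by $j$ three times, then forward by
  $1$ and by $3j-1$. So the word of our odd walk, or of its fivefold repetition,
  is a loop, which is excluded. Hence
  $\rho(y^n) = \{ y^{n'} \mid n' > n \}$, and Lemma~\ref{lem:paradox} applies
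  with $b = y^{n+1}$ for $a = y^n$.
\end{proof}

To obtain a wrong answer we must rule out all models, including those on other
frames. General axioms can do this for the following walks.

\begin{lemma}\label{lem:wrong}
  Suppose $G$ has an odd closed walk whose word is a loop, or becomes a loop
  when one occurrence of a transitive role $T$ is replaced by $T^-T$. Then lazy
  unfolding is unsound for some terminology with graph $G$.
\end{lemma}

\begin{proof}
  If Case 1 above holds, use its construction. Otherwise take a shortest walk
  of the second kind and build the marked frame of Case 2, with $S = T$ and
  $y' = y$. Now $T$ contains $(r,y)$ and $(r,z)$, and the pairs $(A_i,x_i)$ are
  distinct for the same reason as before. In either case we may assume that the
  links of $F$ are full.

  Let $\Tg$ say that the names $Q_x$ are pairwise disjoint. For each ordered
  pair $x,x'$ of neighbours in $F$, let it also contain
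  \[
    \begin{array}{ll}
      Q_x \sqsubseteq \exists R.Q_{x'} &
        \text{if } \lambda(x,x') = \up R \text{ with } R \text{ non-simple},\\
      Q_x \sqsubseteq \exists R.Q_{x'} \sqcap {\leq}1\,R.Q_{x'} &
        \text{for all } R \in K, \text{ if } \lambda(x,x') = \up K
        \text{ with } K \text{ a class}.
    \end{array}
  \]
  In the second case add $Q_y \sqsubseteq \exists T.Q_r$. The marked frame
  satisfies $\Tg$, since the edges between copies carry no simple role. So $Q$
  has a tableau unfolded w.r.t.\ $(\cT^\circ,\Tg)$.

  Let $\I$ be any model of $\Tg$ with $Q^\I \neq \emptyset$. It is separated. If
  $\lambda(x,x') = \up K$, the unique successors in $Q_{x'}$ of a point of $Q_x$
  coincide for comparable roles of $K$, and hence for all of $K$. Thus, for both
  kinds of link, each point of $Q_x$ is related to some one point of $Q_{x'}$ by
  all roles in $\lambda(x,x')$. As $F$ is a tree, any choice of a single value
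  $h(x) \in Q_x^\I$ extends to a map $h$ from $F$ to $\I$ that preserves all
  roles and sends each $x'$ into $Q_{x'}^\I$.

  Let $a \in Q^\I$. In the first case, choosing $h(y) = a$ shows
  $a \in \rho(a)$. In the second, choose for $h(r)$ a $T$-successor of $a$ in
  $Q_r^\I$, and put $b = h(y)$. Then $T$ relates $a$ to $h(z)$, so
  $b \in \rho(a)$. It also relates $a$ to $b$, and $w_1'$ begins with $T$, so
  $\rho(b) \subseteq \rho(a)$. By Lemma~\ref{lem:paradox}, $\I$ is not a model of
  $\cT^\circ$. Hence $Q$ is unsatisfiable w.r.t.\ $\cT^\circ \cup \Tg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Section~\ref{sec:trees} shows that (1) implies (2) and that (2) implies (3).
  Lemma~\ref{lem:necessary} shows that (2) implies (1), and
  Lemma~\ref{lem:test} gives the algorithm. It remains to refute (3) when $G$
  is unsafe and no transitive role occurs in a role inclusion.

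  By Lemma~\ref{lem:wrong}, we need only consider an odd closed walk with a word
  $uSv$ such that $uTT^-Tv$ is a loop for a transitive $T \sub S$. By the
  assumption on the RBox, $S = T$, and the only link containing $T$ is $\{T\}$.
  In a frame for the loop, the word $q = vu$ leads between two points of one
  connected component of the edges with link $\{T\}$ or $\{T^-\}$. Cut $q$ at the
  letters $T$ and $T^-$ that are read inside this component:
  \[
    q = q_0\,T_1\,q_1 \cdots T_n\,q_n, \qquad T_j \in \{T,T^-\}.
  \]
  Each $q_j$ starts and ends in the component without using its edges. As the
  frame is a tree, $q_j$ is a loop.

  Now take the integers, with link $\{T\}$ from each $i$ to $i+1$, and attach
  frames for all the loops $q_j$ at every integer. Here $T$ can move up, and
  $T^-$ down, by any positive amount. If some $T_j$ is $T^-$, then $Tq$ is a
  loop, and so is its rotation $uTv$. Otherwise $T^-Tq$ is a loop, and so is
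  $uT^-Tv$. In both cases Lemma~\ref{lem:wrong} applies.
\end{proof}

Some questions remain. When transitive roles take part in the role hierarchy,
safety is sufficient for soundness and exact for tree witnesses, but we have not
shown that it is necessary for soundness. The undecided graphs are those that
are unsafe and yet have no walk of the kind in Lemma~\ref{lem:wrong}. Our
treatment of odd cycles also relies on unravelling, so it does not cover
nominals or assertions about individuals.

Finally, the test can replace the acyclicity or stratification check in an
absorption procedure for \shiq, and it then allows further definitions to be
unfolded without being split into general axioms. How much this saves on real
knowledge bases, and which definitions are best given up when the test fails,
will have to be determined by experiment.

\end{document}
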